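# Greedy Bayesian optimisation via density-ratio estimation is minimax optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimisation via density-ratio estimation (BORE) labels the best $\gamma$-fraction of its observations as positive, fits a classifier and queries the classifier's maximiser. Existing theory suggests that this greedy rule must be repaired with confidence bounds or randomisation. We prove that it needs neither. With a suitably regularised Gaussian-kernel classifier, the cross-entropy loss and any $\gamma<1/2$, the original algorithm has regret $\tilde O(T^{(\alpha+d)/(2\alpha+d)})$ on objectives of Hölder smoothness $\alpha\le2$, with interior minimisers when $\alpha>1$. This rate is minimax optimal. The result covers the running empirical quantile, the relabelling of past data and batches of polynomial size, and it does not assume that the classifier is well specified. For $\gamma>1/2$ the same algorithm never leaves its first query. We also prove that a greedy classifier trained by one gradient step per evaluation has vanishing average regret on every continuous objective, for a class of kernels which includes the neural tangent kernel.

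## 1 Introduction

Bayesian optimisation (BO) methods usually decide where to evaluate an expensive function by combining a prediction with a measure of its uncertainty. BORE, introduced by Tiao et al. [1] following Bergstra et al. [2], has no such measure. It trains a classifier to recognise good observations and evaluates the point that the classifier rates highest. The method is simple and performs well, but it is not clear why it should explore.

Oliveira, Tiao and Ramos [3] gave its first regret analysis. They observed that BORE with a least-squares kernel classifier gets stuck, and they proposed BORE++, which adds an upper confidence bound. Their guarantees assume a fixed threshold and a well-specified classifier. Yet the original cross-entropy BORE remained among the best methods in their experiments, and they suggested that training noise might make it act like Thompson sampling. Oliveira [4] recently developed this view by randomising the regulariser, on the grounds that a deterministic learner does not explore. That work leaves the analysis of relabelled data open.

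In this paper, we show that deterministic BORE does explore, and at the optimal rate. A regularised classifier has a *default prediction* $\pi_0$, which it outputs away from the data. The quantile rule keeps the fraction of positive labels at $\gamma$, however good the observations become. When $\gamma<\pi_0$, the default therefore eventually becomes optimistic for every objective, whatever its location and scale.

We prove that this condition separates minimax-optimal regret (Theorem 1) from complete failure (Proposition 1). The least-squares classifier of [3] has $\pi_0=0$, whereas a logistic classifier has $\pi_0=1/2$, so the usual choice $\gamma=1/4$ places them on opposite sides. We then show that the effect persists when the classifier is trained by gradient steps (Theorem 2).

## 2 Background

We minimise a continuous function $f$ on a compact set $\mathcal X$, with minimiser $x^*$. A query $x_t$ returns $y_t=f(x_t)+\nu_t$. The noise is i.i.d., and its unknown distribution function $\Phi$ has a bounded, continuous and strictly positive density. No moments are required. The cumulative regret after $T$ evaluations is
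$$R_T:=\sum_{t=1}^T\big(f(x_t)-f(x^*)\big).$$

### 2.1 Class probabilities

For a threshold $\tau$, the probability of a positive label at $x$ is
$$\pi_\tau(x):=p(y\le\tau\mid x)=\Phi(\tau-f(x)).$$
Every $\pi_\tau$ is maximised at $x^*$ [3, Lemma 1]. BORE estimates $\pi_\tau$, setting $\tau$ to an empirical quantile of its own observations.

### 2.2 BORE with kernel classifiers

Let $k$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$. A classifier has the form $S\circ g$ with $g\in\mathcal H$. We treat two choices of link $S$ and loss $\ell$.

- *Cross-entropy:* $S(u)=1/(1+e^{-u})$ and $\ell(z,u)=\log(1+e^u)-zu$. Here $\pi_0:=1/2$.
- *Least squares:* $S(u)=\pi_0+u$ for a given $\pi_0\in[0,1]$, and $\ell(z,u)=\frac12(z-S(u))^2$.

In both cases $S(0)=\pi_0$, $0<S'\le1$ and $\partial_u\ell=S(u)-z$.

> **Algorithm 1: BORE** with quantile level $\gamma\in(0,1)$, regularisation $\lambda\ge1$ and batch size $M$.
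>
> Set $g_0:=0$. For $n=0,M,2M,\dots$, skipping steps 1 and 2 when $n=0$:
>
> 1. Let $\tau_n$ be the $\lceil\gamma n\rceil$-th smallest of $y_1,\dots,y_n$, and set $z_i:=\mathbb I[y_i\le\tau_n]$ for all $i\le n$.
> 2. Fit $g_n:=\arg\min_{g\in\mathcal H}\sum_{i\le n}\ell(z_i,g(x_i))+\frac\lambda2\|g\|_k^2$.
> 3. Query any points $x_{n+1},\dots,x_{n+M}$ at which $g_n\ge\max_{\mathcal X}g_n-1/\lambda$.

Taking $M=1$ and exact maximisers gives BORE as stated in [3, Algorithm 1]. The first-order condition for step 2 is
$$g_n=\sum_{i\le n}a_ik(x_i,\cdot),\qquad \lambda a_i=z_i-S(g_n(x_i)).\tag{1}$$

## 3 Analysis of greedy BORE

In this section, $\mathcal X=[0,1]^d$ and $k(x,x')=\exp(-|x-x'|^2/2h^2)$, with length-scale $h\in(0,1]$.

### 3.1 The default prediction

We start with the failure observed in [3] for $\pi_0=0$. It occurs whenever the default is below the quantile level.

**Proposition 1.** *Let $\gamma>\pi_0$ and $M=1$, and use exact maximisers. Then $x_t=x_1$ for all $t$, for every $f$, $h$ and $\lambda$.*

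*Proof.* If $x_1=\dots=x_n$, then (1) gives $g_n=ak(x_1,\cdot)$ with $\lambda a\ge n(\gamma-S(a))$. This is impossible for $a\le0$. Hence $a>0$, and $x_1$ is the only maximiser of $g_n$. ∎

For $\gamma=\pi_0$, the same argument shows that $x_1$ always remains a maximiser. The next lemma indicates why the case $\gamma<\pi_0$ is different.

**Lemma 1.** *The top prediction $p_n:=\max_{\mathcal X}S\circ g_n$ satisfies, for every $x\in\mathcal X$,*
$$p_n\ge\min\left\{\pi_0,\ \frac{\lambda\pi_0+\sum_{i\le n}k(x,x_i)z_i}{\lambda+\sum_{i\le n}k(x,x_i)}\right\}.$$

*Proof.* Suppose $p_n<\pi_0$. Since $S'\le1$, we have $g_n(x)\le p_n-\pi_0$. By (1) and $k\ge0$,
$$\lambda(p_n-\pi_0)\ge\lambda g_n(x)\ge\sum_{i\le n}k(x,x_i)(z_i-p_n).$$
Rearranging gives the result. ∎

The fraction is a local average of the labels, padded with $\lambda$ fictitious labels of value $\pi_0$. Applied at $x^*$, it keeps the top prediction from falling much below the best class probability, once that probability is below $\pi_0$. The prediction at $x^*$ itself need not be optimistic.

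### 3.2 Regret analysis for BORE

**Assumption 1.** *The objective has smoothness $\alpha\in(0,2]$ in the following sense.*

- *If $\alpha\le1$, then $|f(x)-f(x')|\le B|x-x'|^\alpha$.*
- *If $\alpha>1$, then $|\nabla f|\le B$ and $|\nabla f(x)-\nabla f(x')|\le B|x-x'|^{\alpha-1}$. In addition, $f\ge f(x^*)+\Delta_0$ on the boundary of $\mathcal X$, for some $\Delta_0>0$.*

**Theorem 1.** *Let $\gamma<\pi_0$ and let Assumption 1 hold. There is a constant $C$, depending only on $d,\alpha,B,\Delta_0,\Phi,\gamma$ and $S$, with the following property. For all $T,M,\lambda\ge1$, $h\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_T\le C\log^C(eT/\delta)\left(\frac{\lambda+M}{h^d}+\frac T\lambda+Th^\alpha\right).$$
*In particular, $h=T^{-1/(2\alpha+d)}$, $\lambda=T^{\alpha/(2\alpha+d)}$ and any $M\le\lambda$ give*
$$R_T\in\tilde O\big(T^{\frac{\alpha+d}{2\alpha+d}}\big).$$

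No algorithm achieves a smaller exponent, even if it uses the numerical observations and knows that the noise is Gaussian (see [5, 6] and Appendix A.3). BORE attains it using only the ranks of the observations.

For comparison, balls in the Matérn RKHS of smoothness $\alpha\in(0,2)\setminus\{1\}$ satisfy the Hölder conditions above by Sobolev embedding. With that kernel, the bound for BORE++ in [3] and the information gain estimate of [7] give $\tilde O(T^{(2\alpha+3d)/(4\alpha+2d)})$. This is sub-linear only when $\alpha>d/2$. Theorem 1 thus gives the original algorithm a polynomially better guarantee than the one proved for its repaired version.

### 3.3 Controlling over-confidence

Lemma 1 is the easier half of the argument. The harder half is to show that the algorithm abandons poor regions quickly. The regulariser must be large enough to dominate the label noise, and a kernel classifier can extrapolate and overshoot. Standard confidence bounds have width proportional to $\sqrt\lambda$. They allow about $\lambda/\Delta^2$ queries in a region of width $h$ and gap $\Delta$, which is too many.

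Our main tool is a localised form of the convexity of the squared norm (Lemma A.2). For any expansion $g=\sum_ia_ik(x_i,\cdot)$, any constant $G$ and a slowly decaying window $\chi$, we have, up to a negligible error,
$$\sum_ia_i\chi(x_i)\big(g(x_i)-G\big)\ \ge\ \frac{1}{2(2\pi)^{d/2}h^d}\int\chi\,(g^2-G^2).$$

We centre $\chi$ at the query and take $G$ to be the true score there. Because the query is greedy, $g-G$ is bounded above on all of $\mathcal X$ by essentially its value $b$ at the query. For $G\le0$, the right-hand side is then at least $-\tilde O(b)$, rather than $-\tilde O(1)$. This reduces the count to about $\lambda/\Delta$, the allocation of inverse-gap weighting [8]. The argument concerns a single fit at a time, so relabelling does not disturb it.

## 4 BORE with gradient-trained classifiers

Theorem 1 concerns exact training with a tuned length-scale. We now consider a fixed kernel and one stochastic gradient step per evaluation, on the cross-entropy loss with weight decay $\bar\lambda$. Starting from $g_0=0$ and $\tau_0=+\infty$, set
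$$\begin{aligned}&x_t\in\arg\max_{\mathcal X}g_{t-1},\qquad z_t:=\mathbb I[y_t\le\tau_{t-1}],\\ &g_t:=(1-\eta\bar\lambda)g_{t-1}-\eta\big(S(g_{t-1}(x_t))-z_t\big)k(x_t,\cdot).\end{aligned}\tag{2}$$
The threshold is still the running empirical $\gamma$-quantile, but each observation is used for only one step. When $k$ is a neural tangent kernel (NTK) [9], (2) describes a linearised network with zero initial output and with weight decay towards its initialisation.

**Assumption 2.** *$\mathcal X$ is a compact metric space, and $k$ is continuous with $k(x,x)=1>k(x,x')$ for $x\ne x'$. For some probability measure $\mu$, the integral $\int k(x,x')\,\mu(\mathrm dx')$ equals a constant $\bar k>0$.*

**Theorem 2.** *Let $\gamma<1/2$ and let Assumption 2 hold. There are $c,C>0$, depending only on $\Phi,\gamma,\bar k$ and $\max f-\min f$, with the following property. Let $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $L:=\log(eT/\delta)$. Suppose that $\varphi\in\mathcal H$ has norm one, has mean $\bar\varphi:=\int\varphi\,\mathrm d\mu>0$, and is non-positive wherever $f>f(x^*)+\varepsilon$. If $0<\bar\lambda\le\varepsilon$ and $0<\eta\le c\bar\varphi^2\varepsilon^2/L$, then, with probability at least $1-\delta$, the rule (2) satisfies*
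$$R_T\le C\left(\varepsilon T+\frac{L}{\eta\bar\lambda\varepsilon}\right).$$

If $\mathcal H$ is dense in $C(\mathcal X)$ and $\mu$ has full support, a suitable $\varphi$ exists for every $\varepsilon$. The single choice $\eta=\bar\lambda=T^{-1/4}$ then gives $\mathbb E[R_T]/T\to0$ for **every continuous objective**.

These conditions hold for the normalised NTK of a two-layer ReLU network with biases on the sphere $\mathbb S^d$, whose RKHS is the Sobolev space of order $(d+1)/2$ [10]. For Lipschitz $f$, a bump of radius proportional to $\varepsilon$ gives $\bar\varphi\asymp\varepsilon^{d+1/2}$. Tuning the parameters then yields $R_T\in\tilde O(T^{1-1/(2d+6)})$.

The rule (2) is deterministic given the observations, so it does not explore by posterior sampling. The proof shows that it stays at a point while the labels there exceed its predictions. Otherwise it moves according to kernel herding [11], which spreads its trials over the domain.

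## 5 Related work

The closest analyses are [3] and [4]. The first fixes the threshold and adds a confidence bound. The second proves sub-linear regret for randomised regression models on finite domains. Song et al. [12] extend BORE to general utilities. We are not aware of an earlier sub-linear regret bound for greedy BORE itself. The minimax rate is attained by algorithms built on explicit confidence intervals [5, 13].

Greedy bandit algorithms are known to benefit from having many near-optimal arms [14]. Jedor et al. [15] use this effect to obtain the sub-optimal rate $\tilde O(T^{(3\alpha+1)/(4\alpha+1)})$ in one dimension. Slivkins et al. [16] show that unregularised greedy least squares fails on almost all discretised Lipschitz instances. Optimistic initial values are a classical remedy in tabular problems [17, 18], but generalisation by a function approximator can erase them [19]. Our results show that they survive in kernel classifiers, and that BORE's labelling supplies them without knowledge of the objective's range.

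The proofs borrow several tools. The weighted energy estimate is in the style of Agmon [20], and it uses the classical expansion of the Gaussian RKHS norm in derivatives [21, Ch. 6]. The counting lemma adapts the pigeonhole argument of Russo and Van Roy [22]. Theorem 2 combines the herding inequality [11] with the idea of staying on a winner from infinite-armed bandits [14, 23].

## 6 Conclusion

This paper showed that quantile labelling and ordinary regularisation together form an optimal exploration strategy, provided the quantile level lies below the classifier's default prediction.

Some questions remain open. The optimal rate requires $h$ and $\lambda$ to be tuned to the horizon and the smoothness, and we have not optimised the constants or logarithmic factors. We do not know whether a greedy classifier can exploit smoothness beyond $\alpha=2$. Theorem 2 does not give an optimal rate, and it does not cover finite networks that learn features.

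## Appendix A: Proofs

We shift $f$ so that $f(x^*)=0$, and we let $F$ be a constant upper bound on $f$. Write $L:=\log(eT/\delta)$. The letters $c,C$ denote positive constants with the dependence stated in each theorem, and $P$ denotes a quantity bounded by $CL^C$. Their values may change from line to line.

Define
$$I:=\big[\Phi^{-1}(\gamma/2),\ F+\Phi^{-1}((1+\gamma)/2)\big],\qquad \xi_i(\tau):=\mathbb I[y_i\le\tau]-\pi_\tau(x_i).$$
Let $C_1:=\sup\Phi'$, and let $c_1>0$ be the minimum of $\Phi'$ on $I-[0,F]$.

### A.1 Auxiliary results

**Lemma A.1.** *Let $\mathcal W$ be a finite set of fixed measurable functions bounded by a constant, and let $s\in(0,1]$. Under any query rule, with probability at least $1-\delta'$, for all $n\le T$, $\tau\in I$ and $w\in\mathcal W$,*
$$\sum_{i\le n}w(x_i)\xi_i(\tau)\le s\sum_{i\le n}w(x_i)^2+\frac Cs\log\frac{eT|\mathcal W|}{\delta'}.$$

*Proof.* For fixed $\tau$ and $w$, Hoeffding's lemma shows that
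$$\exp\Big(8s\sum_{i\le n}w(x_i)\xi_i(\tau)-8s^2\sum_{i\le n}w(x_i)^2\Big)$$
is a supermartingale. Apply Ville's inequality with a union bound over $\mathcal W$ and over a grid in $I$ of spacing $\delta'/(4C_1T^2)$.

With probability at least $1-\delta'/4$, no two observations are within one spacing of each other. Moving $\tau$ to the nearest grid point then changes the vector $(\xi_i(\tau))_{i\le T}$ by at most $2$ in $\ell_1$ norm. ∎

Take $w=\pm1$ and $s=\sqrt{L/n}$ for each $n\ge L$. With probability at least $1-\delta/4$, we obtain
$$\Big|\sum_{i\le n}\xi_i(\tau)\Big|\le C\sqrt{nL}\qquad\text{for all }n\le T,\ \tau\in I.\tag{A.1}$$
Note that $\tau_n\le\tau$ exactly when at least $\gamma n$ of the first $n$ observations are at most $\tau$. Applying (A.1) at the endpoints of $I$ gives $\tau_n\in I$ for all $n_0\le n\le T$, where $n_0=CL$.

In the next two lemmas, $k$ is the Gaussian kernel on $\mathbb R^d$.

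**Lemma A.2 (local convexity).** *Let $m$ be an integer exceeding a constant that depends on $d$. For $x_0\in\mathbb R^d$, set*
$$\kappa:=\frac1{24d\sqrt m},\qquad\chi(x):=\prod_{l=1}^d\operatorname{sech}\big(\kappa(x-x_0)_l/h\big).$$
*Then every finite expansion $g=\sum_ia_ik(x_i,\cdot)$ and every $G\in\mathbb R$ satisfy*
$$\sum_ia_i\chi(x_i)\big(g(x_i)-G\big)\ge\frac{1}{2(2\pi)^{d/2}h^d}\int_{\mathbb R^d}\chi\,(g^2-G^2)-Ce^{-cm}\Big(\sum_i|a_i|\Big)^2.$$

*Proof.* Rescale so that $h=1$.

*A Sobolev approximation.* Let $E(s):=\sum_{j\le m}s^j/j!$ and
$$k^\circ(x,x'):=(2\pi)^{-d/2}\int\frac{e^{\mathrm i\omega\cdot(x-x')}}{E(|\omega|^2/2)}\,\mathrm d\omega.$$
Replacing $E(s)$ by $e^s$ gives $k$. Put $j:=\lfloor m/8\rfloor$. For $s\le j$, the Poisson tail bound gives $(1-e^{-m/2})e^s\le E(s)\le e^s$. For $s>j$, we have $E(s)\ge s^j/j!\ge2^{j-1}(s/j)^j$. Integrating over the two ranges shows that $\sup|k^\circ-k|\le Ce^{-cm}$.

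Let $g^\circ:=\sum_ia_ik^\circ(x_i,\cdot)$. Since $\int\chi=(\pi/\kappa)^d$ is polynomial in $m$, replacing $g$ by $g^\circ$ changes each side of the claim by at most $Ce^{-cm}(\sum_i|a_i|)^2$. It therefore suffices to prove the claim for $g^\circ$ with no error term.

Using multi-indices $\mathbf j$, define
$$Jv:=\Big(\partial^{\mathbf j}v\big/\sqrt{2^{|\mathbf j|}\mathbf j!}\Big)_{|\mathbf j|\le m}.$$
By Plancherel's theorem, $k^\circ$ is the reproducing kernel of $H^m(\mathbb R^d)$ under the inner product $(2\pi)^{-d/2}\int Ju\cdot Jv$.

*Multiplication by the window.* For real $u$ and complex $|\zeta|\le1/4$,
$$|\cosh(u+\zeta)|=\cosh u\,|\cosh\zeta+\tanh u\sinh\zeta|\ge\tfrac12\cosh u.$$
Cauchy's estimate then gives $|\partial^{\mathbf l}\chi|\le\mathbf l!\,(8\kappa)^{|\mathbf l|}\chi$. By Leibniz's rule,
$$(J(\chi v))_{\mathbf j}=\sum_{\mathbf l\le\mathbf j}\frac{\partial^{\mathbf l}\chi}{\mathbf l!}\sqrt{\frac{\mathbf j!}{2^{|\mathbf l|}(\mathbf j-\mathbf l)!}}\ (Jv)_{\mathbf j-\mathbf l}.$$
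The square root is at most $m^{|\mathbf l|/2}$. Hence, pointwise,
$$|J(\chi v)-\chi Jv|\le\big((1-8\kappa\sqrt m)^{-d}-1\big)\chi|Jv|\le\tfrac12\chi|Jv|.$$

*Conclusion.* Let $\beta:=g^\circ-G$, so that $\chi\beta\in H^m$. The reproducing property and the last inequality give
$$\begin{aligned}(2\pi)^{d/2}\sum_ia_i\chi(x_i)\beta(x_i)&=\int J\beta\cdot J(\chi\beta)+G\int\chi\beta\\&\ge\int\chi\big(\tfrac12\beta^2+G\beta\big)=\frac12\int\chi\big((g^\circ)^2-G^2\big).\qquad∎\end{aligned}$$

**Lemma A.3 (local dimension).** *Let $\mathcal G$ be the set of functions $g-G$ with $\|g\|_k\le T$ and $|G|\le T$, restricted to a cube of side at most $Ph$.*

*(i) $\mathcal G$ has a $1/(4T)$-net in supremum norm whose log-cardinality is at most $P$.*

*(ii) Let $u\in[1/T,1]$ and $E\ge1$, and let $v_1,\dots,v_N$ be points of the cube, with $N\le T$. Suppose that for each $j$ some $\beta_j\in\mathcal G$ satisfies*
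$$\beta_j(v_j)\ge u,\qquad\sum_{i\le j-M}\min\{\beta_j(v_i)^2,1\}\le E.$$
*Then $N\le P(M+E/u^2)$.*

*Proof.* Centre the cube at the origin and rescale so that $h=1$. The functions $e^{-|x|^2/2}x^{\mathbf j}/\sqrt{\mathbf j!}$ form a feature map for $k$. The sum of their squares over $|\mathbf j|>q$ is a Poisson tail, bounded by $e^{2|x|^2-q}$.

Truncate at a suitable degree $q\le P$ and add a constant feature. This gives a map $\psi$ into $\mathbb R^D$ with $D\le P$ and $|\psi|^2\le2$. Every $\beta\in\mathcal G$ is uniformly within $1/(50T^3)$ of some $\theta\cdot\psi$ with $|\theta|\le2T$. Covering this ball of parameters proves (i).

For (ii), place the points in order into $M+\lceil2E/u^2\rceil$ bins. When $v_j$ arrives, at most $M-1$ bins contain an index greater than $j-M$. Among the other bins, fewer than $2E/u^2$ have $\sum\min\{\beta_j(v_i)^2,1\}>u^2/2$. Some bin therefore has $\sum\beta_j(v_i)^2\le u^2/2$, and we place $v_j$ there.

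Let $V:=(u/2T)^2\mathbf I+\sum\psi(v_i)\psi(v_i)^{\mathsf T}$, summed over that bin before the insertion. The parameter $\theta$ of $\beta_j$ satisfies $\theta^{\mathsf T}V\theta\le3u^2$ and $\theta\cdot\psi(v_j)\ge u/2$. By Cauchy–Schwarz, $\psi(v_j)^{\mathsf T}V^{-1}\psi(v_j)\ge1/12$.

Each insertion thus multiplies $\det V$ by at least $13/12$. The determinant can grow by at most a factor $(1+8T^5)^D$ in total, so each bin holds at most $P$ points. ∎

### A.2 Proof of Theorem 1

**Set-up.** Since $R_T\le FT$, we may assume that $\lambda,M\le T$, that $h\ge1/T$ and that $T$ exceeds any given constant. By (1) and the monotonicity of $S$,
$$\lambda\|g_n\|_k^2\le\sum_{i\le n}(z_i-\pi_0)g_n(x_i)\le n\|g_n\|_k.$$
Hence $\|g_n\|_\infty\le\|g_n\|_k\le T$ and $\sum_i|a_i|\le2T^2$. Choose $m=\lceil CL\rceil$ so that $\lambda$ times the error in Lemma A.2 is at most $1$.

Partition $\mathcal X$ into congruent cubic *cells* of side $r\in[4Lh/\kappa,\,8Lh/\kappa]$. For a large constant $C_2$, set
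$$\varepsilon:=C_2(L/\lambda+r^\alpha)\le P(1/\lambda+h^\alpha).$$
We may assume that $h$ and $\varepsilon$ are smaller than $1/P$, for any fixed choice of $P$, since the theorem is otherwise trivial. In particular, the partition exists.

A cell is *interior* if it does not touch the boundary of $\mathcal X$. For a cell $Q$, we use the following notation:

- $Q^+$ is the union of $Q$ and the cells touching it;
- $N_Q(n)$ is the number of $i\le n$ with $x_i\in Q^+$, so that $\sum_QN_Q(n)\le3^dn$;
- $\Delta_Q:=\inf_Qf$, and $o_Q$ is the oscillation of $f$ on $Q^+$.

We claim that
$$o_Q^2\le C\varepsilon(\Delta_Q+\varepsilon).\tag{A.2}$$
This is immediate for $\alpha\le1$. For $\alpha>1$, we first show that $|\nabla f|\le Cf^{1-1/\alpha}$. Where $f\ge\Delta_0/2$, this follows from $|\nabla f|\le B$. Any other point $x$ is at distance at least $\Delta_0/2B$ from the boundary. A step of length $l=cf(x)^{1/\alpha}$ against the gradient then stays in $\mathcal X$ and gives $0\le f(x)-l|\nabla f(x)|+Bl^\alpha$, as required. (If $f(x)=0$, the gradient vanishes.) It follows that $o_Q\le C(r\Delta_Q^{1-1/\alpha}+r^\alpha)$, which implies (A.2) because $\alpha\le2$.

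Fix a constant $G_0$ bounding $|S^{-1}(\pi_\tau(x))|$ over $\tau\in I$ and $x\in\mathcal X$. Write $[\beta]$ for $\beta$ clipped to $[-G_0-2,\,G_0+2]$. Let $c_0>0$ be the minimum of $S'$ on $[-2G_0-2,\,2G_0+2]$.

We work on an event of probability at least $1-\delta$ on which (A.1) holds and, for all $n\le T$ and $\tau\in I$,
$$-\sum_{i\le n}k(x^*,x_i)\xi_i(\tau)\le\varepsilon\sum_{i\le n}k(x^*,x_i)+CL/\varepsilon,\tag{A.3}$$
$$\sum_{i\le n}w(x_i)\xi_i(\tau)\le\frac{c_0}4\sum_{i\le n}w(x_i)^2+P.\tag{A.4}$$
Here $w$ ranges over all functions $\mathbb I_{Q^+}\,\chi\,[g-G]$, where $Q$ is a cell, $\chi$ is centred in $Q$, $\|g\|_k\le T$ and $|G|\le G_0$.

Both inequalities follow from Lemma A.1. For (A.4), Lemma A.3(i) and a grid of centres give a $1/T$-net of these functions with log-cardinality at most $P$. Passing to the net changes each side by at most a constant.

**Step 1: optimism.** Let $q:=\Phi^{-1}(\gamma)$. Since $\gamma<\pi_0$, we can fix a constant $s>0$ with $\bar\pi:=\Phi(q+4s)<\pi_0$. We show that, for $n\ge n_0$,
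$$p_n\ge p':=\min\{\Phi(\tau_n)-2\varepsilon,\ \bar\pi\}.\tag{A.5}$$
If $|x_i-x^*|\le r$, then $f(x_i)\le Br^\alpha$, so $\pi_{\tau_n}(x_i)\ge p'+\varepsilon$. Otherwise $k(x^*,x_i)\le1/T$. By (A.3),
$$\lambda(\pi_0-p')+\sum_{i\le n}k(x^*,x_i)(z_i-p')\ge\lambda(\pi_0-\bar\pi)-CL/\varepsilon-2.$$
The right-hand side is non-negative when $C_2$ is large. Lemma 1 now gives (A.5).

**Step 2: the local fit at a greedy query.** Let $n=n(t)\ge t-M$ be the number of observations used to select $x_t$, and suppose that $n\ge n_0$. Let $Q$ be the cell of $x_t$, centre $\chi$ at $x_t$, and set
$$G:=S^{-1}(\pi_{\tau_n}(x_t)),\qquad\beta:=g_n-G,\qquad b_t:=\beta(x_t),\qquad w:=\mathbb I_{Q^+}\,\chi\,[\beta].$$
Thus $b_t$ measures the classifier's over-confidence at its query. Call $t$ *regular* if $Q$ is interior and $G\le0$. Set $\Theta:=\min\{1,\max\{b_t,0\}\}$ for regular $t$, and $\Theta:=1$ otherwise. We show that
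$$\sum_{i\le n}w(x_i)^2\le P(1+\lambda\Theta)+Co_Q^2N_Q(n).\tag{A.6}$$

We always have $g_n^2-G^2\ge-G_0^2$. The query rule also gives $\beta\le b_t+1/\lambda$ on $\mathcal X$. For regular $t$, it follows that
$$g_n^2-G^2\ge2G\beta\ge-2G_0\big(\max\{b_t,0\}+1/\lambda\big)\quad\text{on }\mathcal X.$$
For regular $t$ we also have $h^{-d}\int_{\mathbb R^d\setminus\mathcal X}\chi\le Pe^{-4L}$. In all cases, (1) and Lemma A.2 therefore yield
$$\sum_{i\le n}\chi(x_i)\beta(x_i)\big(z_i-S(G+\beta(x_i))\big)\ge-P(1+\lambda\Theta).\tag{A.7}$$

We now bound this sum from above. For $x_i\notin Q^+$ we have $\chi(x_i)\le2e^{-4L}$, so these terms contribute at most $1$ in total.

For $z\in\{0,1\}$, the map $u\mapsto u(z-S(G+u))$ is non-increasing for $u\ge G_0+2$ and non-decreasing for $u\le-G_0-2$. For least squares, its derivative is $z-S(G)-2u$. For cross-entropy, with $S$ evaluated at $G+u$, the derivative is at most $(1-S)(1-uS)\le0$ on the first range and at least $S(|u|(1-S)-1)\ge0$ on the second.

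Clipping $\beta$ can therefore only increase each term of (A.7). Since $\chi\le1$, the term for $x_i\in Q^+$ is at most
$$w(x_i)\xi_i(\tau_n)+C_1o_Q|w(x_i)|-c_0w(x_i)^2.$$
By (A.4) and $C_1o_Q|w|\le\frac{c_0}4w^2+Co_Q^2$, the left-hand side of (A.7) is at most
$$-\frac{c_0}2\sum_{i\le n}w(x_i)^2+Co_Q^2N_Q(n)+P.$$
This proves (A.6).

**Step 3: counting over-confident queries.** Fix a cell $Q$, a time $t'\le T$ and $u\in[1/\lambda,1]$. Consider the times $t\le t'$ with $n(t)\ge n_0$, $x_t\in Q$ and $b_t\ge u$. Their number is at most
$$P\big(\lambda/u^2+M+o_Q^2N_Q(t')/u^2\big),\tag{A.8}$$
and the number of regular ones is at most
$$P\big(\lambda/u+M+o_Q^2N_Q(t')/u^2\big).\tag{A.9}$$

To see this, divide $Q$ into at most $P$ cubes of side at most $h$. On the cube containing $x_t$ we have $\chi\ge1/2$, and hence $w^2\ge\frac14\min\{\beta^2,1\}$. Applying Lemma A.3(ii) to each cube, with $E$ supplied by (A.6), gives (A.8).

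For (A.9), also divide the regular times into $O(L)$ groups according to $\min\{b_t,1\}\in[u',2u')$, where $u'=u,2u,4u,\ldots\le1$. In each group we can take $E=P\lambda u'+Co_Q^2N_Q(t')$ and apply Lemma A.3(ii) at level $u'$.

**Step 4: the running threshold settles.** Define constants $\theta,u_0>0$ by $\Phi(q+s)=\gamma+4\theta$ and $u_0:=\min\{1,c_1s/2\}$. Call $t$ *bad* if $n(t)<n_0$ or $b_t\ge u_0$.

By (A.2) and (A.8), at most $P(\lambda+M)h^{-d}+P\varepsilon n$ of the first $n$ times are bad. Since $\varepsilon$ is small, there is $t_1\le P(\lambda+M)h^{-d}$ such that at most $\theta n$ of them are bad whenever $n\ge t_1$. We also take $t_1\ge n_0+M$, and large enough that the bound in (A.1) is at most $\theta n$ for $n\ge t_1$.

If $t$ is not bad and $n=n(t)$, then (A.5) gives
$$\Phi(\tau_n-f(x_t))\ge p_n-1/\lambda-u_0\ge\Phi(\min\{\tau_n,q+4s\})-2u_0.$$
Consequently,
$$f(x_t)\le\max\{\tau_n-q-4s,\,0\}+s.\tag{A.10}$$

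Suppose that $\tau_n\le\bar\tau$ for all $n\in[t_j,T]$, where $t_j\ge t_1$, $\bar\tau\in I$ and $\bar\tau>q+2s$. Put $\tau':=\max\{\bar\tau-2s,\,q+2s\}\in I$. By (A.10), every time $t>2t_j$ which is not bad has $\pi_{\tau'}(x_t)\ge\gamma+4\theta$. For $n\ge t_{j+1}:=2t_j/\theta$, it follows that
$$\sum_{t\le n}\pi_{\tau'}(x_t)\ge(\gamma+4\theta)(1-2\theta)n\ge(\gamma+2\theta)n.$$
By (A.1), $\tau_n\le\tau'$ for all $n\in[t_{j+1},T]$.

Starting from $\bar\tau=\max I$, a constant number of these steps gives $\tau_n\le q+2s$ for all $n\in[t_*,T]$, where $t_*\le P(\lambda+M)h^{-d}$.

**Step 5: summing the regret.** The times $t\le t_*+M$ contribute at most $P(\lambda+M)h^{-d}$. At later times, $\Phi(\tau_{n(t)})<\bar\pi$. Every later query in an interior cell is therefore regular. Moreover, (A.5) gives
$$S(G+b_t)-S(G)\ge c_1f(x_t)-3\varepsilon.\tag{A.11}$$

Let $C_3$ be a large constant. By (A.2), the cells with $\Delta_Q<C_3\varepsilon$ contribute at most $C\varepsilon T$ in total. In any other cell we have $f\le C\Delta_Q$ and $o_Q^2\le C\varepsilon\Delta_Q$. By (A.11), its later queries have $b_t\ge u_Q:=\min\{1,c_1\Delta_Q/2\}\ge1/\lambda$. There are three cases.

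- If $Q$ is interior, (A.9) bounds the regret of these queries by $P(\lambda+M+\varepsilon N_Q(T))$.
- If $Q$ touches the boundary and $\alpha>1$, then $\Delta_Q\ge\Delta_0/2$, and (A.8) gives the same bound.
- If $Q$ touches the boundary and $\alpha\le1$, then (A.8) gives $P(\lambda/\varepsilon+M+\varepsilon N_Q(T))$. There are at most $2dr^{1-d}$ such cells, and $\varepsilon\ge r$. Their terms $P\lambda/\varepsilon$ therefore sum to at most $P\lambda r^{-d}$.

Summing over the $r^{-d}\le h^{-d}$ cells gives $R_T\le P\big((\lambda+M)h^{-d}+\varepsilon T\big)$, which proves the theorem. ∎

### A.3 The matching lower bound

We recall the standard construction [5, 6] to check that it respects the boundary condition. Let the noise be Gaussian. Take a smooth $f_0\ge0$ which vanishes on $[1/4,3/4]^d$ and is at least $\Delta_0$ on the boundary. Form $K\asymp w^{-d}$ objectives, each by subtracting from $f_0$ one of $K$ disjointly supported smooth bumps in the central cube, of width $w$ and depth $cw^\alpha$. These objectives satisfy Assumption 1 for a constant $B$ independent of $w$.

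Under $f_0$, the support of some bump receives at most $T/K$ queries in expectation. The Kullback–Leibler divergence from the law under $f_0$ to the law under that alternative is at most $Cc^2w^{2\alpha}T/K$. This is at most $1/8$ for $w=T^{-1/(2\alpha+d)}$ and small $c$.

By Pinsker's inequality, the support receives at most $T/K+T/4$ queries in expectation under the alternative. Each remaining query costs at least $cw^\alpha$, so $\mathbb E[R_T]\in\Omega(T^{(\alpha+d)/(2\alpha+d)})$.

### A.4 Proof of Theorem 2

We may assume that $\varepsilon\ge1/T$ and that $\varepsilon$ is below a small constant, since the bound is otherwise trivial. In this proof, write
$$\rho:=\eta\bar\lambda,\qquad H:=\lceil2L/\rho\rceil,\qquad p_t:=S(g_{t-1}(x_t)),\qquad\mathcal A:=\{f\le\varepsilon\}.$$

**Step 1: staying and herding.** Starting from $D_0=W_0=0$ and $\Lambda_0=0$, define
$$U_t:=(1-\rho)D_{t-1}+z_t-p_t,\qquad D_t:=\max\{U_t,0\},\qquad w_t:=\max\{-U_t,0\}\in[0,1],$$
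$$\Lambda_t:=(1-\rho)\Lambda_{t-1}+w_tk(x_t,\cdot),\qquad W_t:=(1-\rho)W_{t-1}+w_t.$$
The following three statements hold by induction:

- $g_t=-\eta\Lambda_t+\eta D_tk(x_t,\cdot)$;
- $x_{t+1}$ minimises $\Lambda_t$;
- $x_{t+1}=x_t$ whenever $D_t>0$.

Indeed, the statements at time $t-1$ and (2) give the first one. The second is then clear if $D_t=0$. If $D_t>0$, then $\Lambda_t=(1-\rho)\Lambda_{t-1}$ is minimised at $x_t$, and $k(x_t,\cdot)$ is uniquely maximised there. So $x_t$ is the only maximiser of $g_t$.

The constant function $\bar k$ lies in $\mathcal H$ and represents integration against $\mu$. The function $e_t:=\Lambda_t-\bar kW_t$ has mean zero, so its minimum $e_t(x_{t+1})$ is non-positive. Expanding the square gives
$$\|e_t\|_k^2\le(1-\rho)^2\|e_{t-1}\|_k^2+w_t^2.$$
Hence $\|e_t\|_k\le\sqrt{W_t}$, and
$$0\le g_t(x_{t+1})-\eta(D_t-\bar kW_t)\le\eta\sqrt{W_t}.\tag{A.12}$$

If $w_t>0$, then $D_{t-1}\le2$ and $w_t\le p_t$. By (A.12), $w_t\le1/T$ whenever $W_{t-1}\ge CL/\eta$. Thus $W_t\le CL/\eta$ for all $t\le T$. Similarly, $D_t-D_{t-1}\le1-p_t\le1/T$ whenever $D_{t-1}\ge CL/\eta$, so $D_t\le CL/\eta$. For small $c$, we obtain $\eta\sqrt{W_t}\le\varepsilon$.

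**Step 2: good points are retained.** Call a time $t$ *low* if $\tau_{t-1}\in I$ and
$$S(-\eta\bar kW_{t-1})\le\Phi(\tau_{t-1})-(C_1+4)\varepsilon.$$
This property is determined before $y_t$ is observed. A *trial* is a low time $t$ with $D_{t-1}=0$ and $x_t\in\mathcal A$. It *fails* if $D_{t'}=0$ for some $t'\in[t,T]$ such that all times in $[t,t']$ are low.

At a trial, $z_t=1$ with probability bounded below by a constant, and then $D_t=1-p_t\ge1/4$. The query stays in $\mathcal A$ while $D$ is positive. Consider a subsequent low time $j$ during this stay.

- If $D_{j-1}\le\varepsilon/\eta$, then (A.12) shows that $U_j-D_{j-1}$ has conditional mean at least $\varepsilon$. By Hoeffding's lemma, the conditional mean of $e^{-\varepsilon U_j}$ is at most $e^{-\varepsilon D_{j-1}}$.
- If $D_{j-1}>\varepsilon/\eta$, then $e^{-\varepsilon U_j}\le e^{1-\varepsilon^2/2\eta}$.

By optional stopping, the probability of failure given $z_t=1$ is at most
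$$e^{-\varepsilon/4}+Te^{1-\varepsilon^2/2\eta}\le1-\varepsilon/8.$$
Each trial thus fails with conditional probability at most $1-\varepsilon/C$, and its outcome is determined before the next trial begins. With probability at least $1-\delta/4$, there is no run of $CL/\varepsilon$ consecutive failed trials.

In an interval of low times, every trial except possibly the last one fails. Each time $j$ in the interval with $w_j>0$ and $x_j\in\mathcal A$ ends either such a trial or a stay that began before the interval. Any interval of low times therefore contains at most $CL/\varepsilon$ such $j$. We work on this event and on (A.1).

**Step 3: optimism.** The observations are almost surely distinct, so (A.1) gives
$$\Big|\sum_{i\le n}\pi_{\tau_n}(x_i)-\gamma n\Big|\le C\sqrt{nL}\qquad\text{for }n\ge n_0.$$
Comparing two values of $n$ and using $\Phi'\ge c_1$, we obtain
$$|\tau_{n'}-\tau_n|\le C\big(\sqrt{L/n}+H/n\big)\le C\varepsilon\qquad\text{for }H/\varepsilon\le n\le n'\le n+2H.\tag{A.13}$$

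Fix $t\ge t_1:=\lceil3H/\varepsilon\rceil$. Let $s$ be the smallest integer in $[t-H,t]$ such that all times in $(s,t]$ are low. Set
$$W':=\sum_{s<j\le t}(1-\rho)^{t-j}w_j,\qquad\text{so that}\qquad W_t=(1-\rho)^{t-s}W_s+W'.$$
Take the inner product of $\varphi$ with $e_t-(1-\rho)^{t-s}e_s$. Since $\varphi\le\mathbb I_{\mathcal A}$, Steps 1 and 2 give
$$\bar\varphi\,W'\le\sum_{s<j\le t}w_j\,\mathbb I[x_j\in\mathcal A]+\|e_t\|_k+\|e_s\|_k\le CL/\varepsilon+C\sqrt{L/\eta}.$$
The condition on $\eta$ implies $\eta W'\le C\varepsilon$.

If $s=t-H$, then $\eta(1-\rho)^HW_s\le CLe^{-2L}\le C\varepsilon$, and so $\eta W_t\le C\varepsilon$. Otherwise $s$ is not low, and $W_t\le W_{s-1}+1+W'$. Using (A.13) in the second case, we conclude in both that
$$p_{t+1}\ge S(-\eta\bar kW_t)\ge\min\{\Phi(\tau_t),1/2\}-C\varepsilon.\tag{A.14}$$
In particular, $\eta W_t\le C$ for $t\ge t_1$.

**Step 4: calibration.** Divide the times after $t_1$ into blocks of length $H$, with one incomplete block at the end. The definitions give
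$$p_t-z_t=(W_t-D_t)-(1-\rho)(W_{t-1}-D_{t-1}).$$
On a complete block $\mathcal J$, we therefore have
$$\sum_{t\in\mathcal J}(p_t-z_t)\le CL/\eta+C\rho H/\eta\le C\varepsilon H.$$
By the Azuma–Hoeffding inequality, with probability at least $1-\delta/4$, every block also satisfies
$$\sum_{t\in\mathcal J}\big(z_t-\pi_{\tau_{t-1}}(x_t)\big)\le C\sqrt{HL}\le C\varepsilon H.$$
Let $\tau_{\mathcal J}$ be the first threshold used in the block. Combining these bounds with (A.13) and (A.14) gives
$$\frac1H\sum_{t\in\mathcal J}\pi_{\tau_{\mathcal J}}(x_t)\ge\min\{\Phi(\tau_{\mathcal J}),1/2\}-C\varepsilon.\tag{A.15}$$
If $\Phi(\tau_{\mathcal J})\le1/2$, it follows that the average regret in the block is at most $C\varepsilon$.

**Step 5: the running threshold settles.** Let $\theta:=(1/2-\gamma)/4$. Suppose that $\tau_n\le\bar\tau$ for all $n\in[t_j,T]$, where $t_j\ge t_1$, $\bar\tau\in I$ and $\Phi(\bar\tau)\ge1/2$.

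In every complete block starting after $t_j$, the average of $\pi_{\bar\tau}(x_t)$ is at least $1/2-C\varepsilon$. If $\Phi(\tau_{\mathcal J})>1/2$, this follows from (A.15) and monotonicity in the threshold. Otherwise it follows from the bound on the block's regret.

At the threshold $\tau':=\bar\tau-\theta/C_1\in I$, the corresponding average is at least $\gamma+2\theta$. All but $3t_j$ of the first $n$ times lie in such blocks. For $n\ge t_{j+1}:=3t_j/\theta$, we thus have $\sum_{t\le n}\pi_{\tau'}(x_t)\ge(\gamma+\theta)n$, and (A.1) gives $\tau_n\le\tau'$.

Starting from $\bar\tau=\max I$, a constant number of steps gives $\Phi(\tau_n)\le1/2$ for all $n\in[CH/\varepsilon,T]$. Every later complete block has average regret at most $C\varepsilon$. Therefore
$$R_T\le C\big(\varepsilon T+H/\varepsilon\big)\le C\left(\varepsilon T+\frac L{\eta\bar\lambda\varepsilon}\right).\qquad∎$$
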